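# A Strong Approximation Theorem for High-dimensional Sample Covariance Matrices and the Eigenvectors of Generalized Spiked Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the sample covariance matrix of $n$ observations with $p$ independent standardized coordinates. Suppose that their common law has all moments and dominates a multiple of Lebesgue measure on some interval. We prove that if $p/n\to c>0$, with $c$ below a constant depending on the law, then $S$ can be coupled with a Wishart matrix with error $n^{-1/2+\varepsilon}$ in operator norm. Skewness and kurtosis are arbitrary. An explicit affine correction of the Gaussian sample reduces the error to $n^{-1+\varepsilon}$, and both exponents are optimal. The coupling does not involve the population covariance, so it approximates the eigenvalues and the entire eigenvectors of $TST^*$ for all $T$ at once. No coupling with vanishing error exists for finitely supported laws with $c\le1$, or for any non-Gaussian law when $c$ is large.

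## 1. Introduction

Principal component analysis estimates the eigenvectors of a population covariance matrix $\Sigma=TT^*$ by those of
$$B=TST^*,\qquad S=\frac1nXX^*,$$
where $X=(x_{i\mu})$ is a $p\times n$ matrix of independent standardized entries. When $p$ is proportional to $n$ these estimators are in general inconsistent, and inference requires their distribution.

Johnstone [17] introduced the spiked model, in which $\Sigma$ is a finite-rank perturbation of the identity. Baik, Ben Arous and Péché [4] found its phase transition, and Bai and Yao [3] allowed a general bulk spectrum. Paul [22] studied the spiked eigenvectors for Gaussian data. Bloemendal et al. [10] and Bao et al. [6] treated general entries. At criticality, Bao, Wang and Zhu [7] recently found the eigenvector laws of deformed Gaussian ensembles. Pu, Zhang, Hu and Bai [24] study the fluctuations of the overlaps between sample and population eigenvectors for general $T$, with finitely many separated supercritical spikes.

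The central step in [24] replaces part of the data by Gaussian variables, using the partial generalized four moment theorem of Jiang and Bai [16]. Like the theorems in [15, 25], it compares the laws of finitely many chosen statistics. Each new statistic, and each new class of matrices $T$, needs a new comparison. We ask whether the replacement can be made once, for the matrix $S$ itself, in the manner of the strong approximations of Komlós, Major and Tusnády [19].

Existing approximations of the whole matrix concern much smaller dimensions. Bubeck and Ganguly [12] and Mikulincer [21] compare its off-diagonal part with a Gaussian matrix when $p^3$ is small relative to $n$. Brailovskaya and van Handel [11] cover proportional dimensions, but compare spectra and spectral statistics. To our knowledge, no coupling of $S$ with a Wishart matrix that has vanishing error in operator norm has been published for $p/n\to c>0$.

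This paper contains three results.

- We couple $S$ with a Wishart matrix at the optimal rate. Up to a factor $n^\varepsilon$, the whole matrix is approximated as accurately as one diagonal entry can be in general.
- We identify the leading error. A non-Gaussian sample has the same mean and covariance as an explicit affine image of a Gaussian sample, up to $n^{-1+\varepsilon}$.
- We deduce an approximation of eigenvalues and eigenvectors that holds simultaneously for all invertible $T$. It places no condition on the number, size or separation of the population spikes.

We use the following assumptions.

**Assumption 1.** The $x_{i\mu}$ are i.i.d. real variables whose law $\nu$ has mean $0$, variance $1$ and finite moments of all orders. We write $\kappa_3=Ex_{11}^3$ and $\kappa_4=Ex_{11}^4-3$.

**Assumption 2.** On some interval, $\nu$ dominates a positive multiple of Lebesgue measure.

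**Assumption 3.** As $n\to\infty$, $p/n\to c\in(0,\infty)$.

**Remark 1.1.** Assumption 2 covers uniform, Gamma and Laplace laws, and it allows atoms. We will also need $c$ to be small. These conditions are stronger than those on the entries and the dimension in [24]. Theorem 2.5 shows that neither can simply be dropped when the whole matrix is approximated.

Section 2 states the theorems, and Section 3 applies them to eigenspaces. Section 4 contains the proofs, and Section 5 concludes.

All matrices are real. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product and $\mathbf 1$ for the vector of ones. The notation $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, means that $(E\|\xi\|^q)^{1/q}=O(n^\varepsilon a_n)$ for all $q$ and all $\varepsilon>0$. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. Standard concentration inequalities are used as in [26].

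## 2. Main results

We treat the mean $\bar x=X\mathbf 1/n$ together with $S$. Let $\hat X$ be $X$ with an additional row of ones, indexed by $0$, and put
$$M(X)=\frac1n\hat X\hat X^*=\begin{pmatrix}1&\bar x^*\\ \bar x&S\end{pmatrix}.$$
For random matrices let $\mathcal W(M,M')=\inf E\|M-M'\|$, the infimum being over all couplings. A bound for $M(X)$ gives the same bound for $S$.

Let $G$ be a $p\times n$ standard Gaussian matrix. Put $W=GG^*/n$, $\bar g=G\mathbf 1/n$ and $w_i=W_{ii}-1$. Define
$$K(W)_{ij}=\Big(W_{ij}^2-\frac{W_{ii}W_{jj}}n\Big)1_{i\ne j},\qquad \beta(\bar g)_i=-\frac{\kappa_3}6\Big(2\bar g_i^2+\frac1n\Big),$$
$$\Delta=\frac12\operatorname{diag}(\theta w_i+\kappa_3\bar g_i),\qquad \theta=\sqrt{1+\frac{\kappa_4-\kappa_3^2}2}-1 .$$
The corrected Gaussian sample is
$$\tilde X=\Big(I+\Delta+\frac{\kappa_3^2}{12}K(W)\Big)G+\beta(\bar g)\mathbf 1^*.\tag{2.1}$$

**Theorem 2.1.** *Suppose that Assumptions 1–3 hold. There is $c_0(\nu)\in(0,1)$ such that, if $c<c_0$, then for every $\varepsilon>0$*
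$$\mathcal W\big(M(X),M(G)\big)=O(n^{-1/2+\varepsilon}),\qquad \mathcal W\big(M(X),M(\tilde X)\big)=O(n^{-1+\varepsilon}).$$

**Remark 2.2.** Formula (2.1) is a matrix form of the Cornish–Fisher expansion. The term $\Delta$ adjusts the sample variances, and $K$ adjusts the skewness of the off-diagonal entries. The polynomial in $\beta$ is the classical correction for Student's statistic [14].

For a unit vector $u$, a direct calculation gives
$$n\operatorname{Var}(u^*Wu+2u^*\Delta u)=2+\kappa_4\sum_tu_t^4 .$$
Thus $\Delta$ carries the fourth-moment parameter that appears in [24].

The theorem rests on a general comparison of two entry laws.

**Theorem 2.3.** *Let $X$ and $X'$ satisfy Assumptions 1–3, with entry laws $\nu$ and $\nu'$ whose first $k\ge2$ moments agree. There is $c_0(\nu,\nu',k)>0$ such that, if $c<c_0$, then for every $\varepsilon>0$*
$$\mathcal W\big(M(X),M(X')\big)=O\big(n^{-\lfloor k/2\rfloor/2+\varepsilon}\big).$$

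**Remark 2.4.** The laws being coupled may be asymptotically singular. For instance, if $\kappa_4\neq0$, the empirical variance of the diagonal entries distinguishes $S$ from $W$. Even then, $S$ is within $n^{-1/2+\varepsilon}$ of a matrix whose eigenmatrix is exactly Haar distributed. This gives one precise meaning to the asymptotic Haar property discussed in [2].

The last theorem shows the limits of such approximations.

**Theorem 2.5.** *Suppose that Assumptions 1 and 3 hold.*

*(a) If the moments of $\nu$ and $\nu'$ agree up to order $2r+1$ and differ at order $2r+2$, then $\liminf n^{r/2}\mathcal W(S,S')>0$. If $(\kappa_3,\kappa_4)\ne(0,0)$, then $\liminf n^{1/2}\mathcal W(S,W)>0$.*

*(b) If $\nu$ has finite support and $c\le1$, then $\liminf\mathcal W(S,W)\ge e^{-C/c}$, where $C=C(\nu)$.*

*(c) If $\nu$ is not Gaussian and $c$ exceeds a constant $c_1(\nu)$, then $\liminf\mathcal W(S,W)\ge1$.*

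By (a) with $r=2$, no approximation that depends only on $\kappa_3$ and $\kappa_4$ can improve the second exponent in Theorem 2.1. Theorem 2.1 and part (c) exhibit a transition in $c$. A related transition in matrix denoising is predicted in [8].

## 3. Statistical inference

Let $\tilde B=T\tilde X\tilde X^*T^*/n$. Denote the ordered eigenvalues of $B$ and $\tilde B$ by $l_i$ and $\tilde l_i$, with orthonormal eigenvectors $f_i$ and $\tilde f_i$. For an index set $\mathcal J$ put
$$\Pi_{\mathcal J}=\sum_{i\in\mathcal J}f_if_i^*,\qquad \tilde\Pi_{\mathcal J}=\sum_{i\in\mathcal J}\tilde f_i\tilde f_i^*,\qquad g_{\mathcal J}=\min_{i\in\mathcal J,\ j\notin\mathcal J}\big|\log(\tilde l_i/\tilde l_j)\big| .$$

**Corollary 3.1.** *Under the conditions of Theorem 2.1, there are a coupling and a random variable $\delta_n=O_P(n^{-1+\varepsilon})$ with the following property. With probability tending to one, simultaneously for all invertible $T$, all $i$ and all $\mathcal J$,*
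$$\big|\log(l_i/\tilde l_i)\big|\le\delta_n,\qquad \|\Pi_{\mathcal J}-\tilde\Pi_{\mathcal J}\|_F\le\frac{4\sqrt{|\mathcal J|}\,\delta_n}{g_{\mathcal J}}.$$

To test whether a population eigenprojection equals $Z_0$, the authors of [24] center the statistic $\operatorname{tr}(Z_0\Pi_{\mathcal J})$. Suppose that $|\mathcal J|$ and the rank of $Z_0$ are bounded, and that $g_{\mathcal J}\ge n^{-1/2+\eta}$ for some $\eta>0$. Then
$$\sqrt n\,\operatorname{tr}\big(Z_0(\Pi_{\mathcal J}-\tilde\Pi_{\mathcal J})\big)\xrightarrow{P}0$$
uniformly in $T$ and $Z_0$, even if these are chosen from the data. Limiting distributions under the null and under alternatives can therefore be computed from (2.1).

An individual eigenvector is approximated in Euclidean norm, up to sign, as soon as its relative gap exceeds $n^{-1+\eta}$. This is far below the usual spacing $n^{-1/2}$ within a multiple spike, and below the spacing $n^{-2/3}$ at a regular edge.

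## 4. Proofs of the main results

We interpolate between two entry laws. The derivative along the interpolation involves only boundedly many columns. The other columns smooth the test function, and this permits an expansion in diagrams. We bound the leading diagrams by writing them as derivatives along matrices of small operator norm. For Theorem 2.1, an explicit flow cancels the five diagrams of lowest order.

### 4.1. Truncation

Restrict $\nu$ to $[-n^{1/8},n^{1/8}]$. Its moments of orders $0,\dots,k$ change by negligible amounts. We restore them by adding a polynomial density, with negligible coefficients, on the interval of Assumption 2. For large $n$ this gives a probability law at negligible total variation distance from $\nu$. Since $E\|M(X)\|^2\le n^C$, the effect on $\mathcal W$ is negligible.

We may thus assume that the entry law is *admissible*: it is supported in $[-n^{1/8},n^{1/8}]$ and satisfies Assumptions 1 and 2 uniformly in $n$. Mixtures of two admissible laws are admissible, uniformly in the weights. For such laws $E\|X\|\le C\sqrt n$ by [20]. Talagrand's convex concentration inequality then gives $\|M(X)\|\le C_*$ outside an event of negligible probability. The same bound holds for $M(G)$.

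By Kantorovich duality, truncation and mollification, it suffices to compare expectations of *test functions* $f(X)=F(M(X))$. Here $F$ is smooth, bounded by a constant, and Lipschitz in operator norm with a bounded constant. Such an $f$ is symmetric in the columns, and for every $p\times n$ matrix $H$,
$$\Big|\sum_{i,\mu}H_{i\mu}\partial_{i\mu}f\Big|\le\frac Cn\|H\|\,\|\hat X\|.\tag{4.1}$$

### 4.2. Proof of Theorem 2.3

Fix an integer $b$. Let $z_i\in\mathbb R^b$ consist of the first $b$ entries of row $i$ of $\hat X$. Thus $z_0=\mathbf 1$, and the other $z_i$ have law $\mathsf P=\nu^{\otimes b}$. Write
$$nM(X)=Q+bI+A,\qquad A_{ij}=\langle z_i,z_j\rangle-b\delta_{ij},$$
where $Q$ is the contribution of the last $n-b$ columns. The matrix $A$ belongs to the space $\mathcal S$ of symmetric matrices with $A_{00}=0$, which we equip with the Frobenius inner product.

A *mark* is a signed measure $\tau$ on $[-n^{1/8},n^{1/8}]^b$ that annihilates all polynomials of degree at most two, and for which $|\tau|$ has bounded moments of every order. Given marks $\tau^1,\dots,\tau^t$ and distinct indices $i_1,\dots,i_t\geq1$, let $\tau^1_{i_1}\cdots\tau^t_{i_t}f$ be the expectation of $f$ with the law of $z_{i_l}$ replaced by $\tau^l$. A *local functional* $\Lambda$ is a combination, with bounded coefficients, of boundedly many sums
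$$\sum_{i_1,\dots,i_t\ \text{distinct}}\tau^1_{i_1}\cdots\tau^t_{i_t},\qquad 1\le t\le C.$$

A *diagram* $\Gamma$ is a multigraph without isolated vertices. It may have loops, and also *legs*, which are edges with only one end. Labelling its vertices by distinct indices in $\{1,\dots,p\}$ gives a monomial $A^\Gamma$, in which an edge $ij$ contributes $A_{ij}$ and a leg at $i$ contributes $A_{i0}$.

In $\Lambda A^\Gamma$, marks contribute only at vertices of degree at least three. Hence $\Lambda[\Gamma]:=\Lambda A^\Gamma$ depends neither on the labels nor on $p$. Counting legs as edges, define the *excess*
$$\operatorname{exc}\Gamma=\#\text{edges}-\#\text{vertices}=\frac12\Big(\#\text{legs}+\sum_v(\deg v-2)\Big).\tag{4.2}$$
A *core* is a nonempty diagram whose degrees are all at least three. It has at most $3\operatorname{exc}\Gamma$ edges. Its *order* is $\operatorname{exc}\Gamma$ if it contains a cycle, and $\operatorname{exc}\Gamma-1$ otherwise. Loops and double edges count as cycles.

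**Proposition 4.1.** *Let $r\ge1$ and $b=6r+12$. Suppose that a local functional $\Lambda$ vanishes on all cores of order less than $r$. If $c$ is small enough, depending only on $r$ and on the bounds for $\nu$ and $\Lambda$, then $\Lambda f=O(n^{-1-r/2+\varepsilon})$ uniformly over test functions.*

*Proof of Theorem 2.3.* Let $E_s$ denote expectation under the entry law $\nu_s=(1-s)\nu+s\nu'$. By symmetry in the columns,
$$\frac d{ds}E_sf=n\sum_i\tau_if,\qquad \tau=(\nu'-\nu)\otimes\nu_s^{\otimes(b-1)}.$$
The mark $\tau$ annihilates polynomials of degree at most $k$, so a contributing core has a vertex of degree at least $k+1$. By (4.2) its excess is at least $\lfloor k/2\rfloor$. If it has no cycle, it has at least $k+1$ legs, and its excess is at least $k$. In both cases its order is at least $\lfloor k/2\rfloor$. Apply Proposition 4.1 and integrate over $s$. ∎

The proposition requires three lemmas.

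**Lemma 4.2.** *There are $C_0,\epsilon_0>0$, depending only on the constants in Assumption 2, such that the following holds for $p\le\epsilon_0n$ and large $n$. Let $\Phi$ be a smooth function on symmetric matrices with $|\Phi|\le1$ and $\|\nabla\Phi\|_F\le1$. Then there are finitely many tensors $a_m\in\mathcal S^{\otimes m}$, with $|a_0|\le1$ and $\|a_m\|\le(C_0/(nm))^{m/2}$ for $m\ge1$, such that*
$$\Big|E\Phi(Q+A)-\sum_m\langle a_m,A^{\otimes m}\rangle\Big|\le e^{-\epsilon_0n}$$
*for every deterministic $A\in\mathcal S$ with $\|A\|_F\le\epsilon_0n$.*

The proof starts from the splitting method for integration by parts (see [5]) and the small-ball method [18]. We need a number of integrations by parts proportional to $n$. To achieve this, each one is carried out in variables on which the current Hoeffding component does not depend.

*Proof. Step 1: splitting.* Suppose that $\nu\ge\delta_0\,\mathrm{Leb}$ on $[a-2\ell,a+2\ell]$, and put $\delta=2\ell\delta_0\le1/2$. For any $0<\sigma\le\ell$ we can write each entry as $x=y+\sigma\xi u$, where:

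- $\xi$ is Bernoulli with parameter $\delta$;
- given $\xi=1$, the variable $y$ is uniform on $[a-\ell,a+\ell]$;
- $u$ is independent of $(y,\xi)$, with density $\cos^2(\pi u/2)$ on $[-1,1]$.

Indeed, the part $\{\xi=1\}$ has density at most $\delta_0$, and on $\{\xi=0\}$ we give $y$ the normalized remainder of $\nu$. Note that $Ey=0$ and $Ey^2\le1$. The function $\psi(u)=\pi\tan(\pi u/2)$ satisfies $E\psi=0$, $E\psi^2=\pi^2$ and $Eg'(u)=Eg(u)\psi(u)$ for smooth $g$.

Write the last $n-b$ columns of $\hat X$ as $Y+N$. Here $N_{i\mu}=\sigma\xi_{i\mu}u_{i\mu}$ for $i\geq 1$, and row $0$ of $N$ vanishes. There is $\gamma\in(0,1)$, depending only on $\delta$ and $\ell$, such that for every unit vector $t=(t_0,t')$, every $i\ge1$ and every column $Y_\mu$,
$$P\big(\xi_{i\mu}=1,\ |\langle t,Y_\mu\rangle|\ge\gamma\big)\ge4\gamma.\tag{4.3}$$
If $\|t'\|^2\le\delta/32$, this follows from Chebyshev's inequality. Otherwise, given $\xi_{i\mu}=1$, we have $\sum_{j\ge1}\xi_{j\mu}t_j^2\ge\delta^2/64$ with probability at least $\delta/2$. Given all $\xi_{j\mu}$, and the $y_{j\mu}$ with $\xi_{j\mu}=0$, the inner product is a constant plus a symmetric sum of independent uniform variables. The Paley–Zygmund inequality then gives (4.3).

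For fixed $i$, the events in (4.3) form a class of VC dimension $O(p)$. Apply the VC bound and the bounded differences inequality. If $\epsilon_0$ is small, then with probability at least $1-e^{-n/C}$, for every $i$ and $t$ the event in (4.3) occurs in at least $2\gamma n$ columns. We condition on such a *good* pair $(Y,\xi)$, and put $k_*=\lfloor\gamma n\rfloor$.

Let $\alpha$ be any set of at most $k_*$ positions. For each $i\ge1$, the sum of $Y_\mu Y_\mu^*$ over the columns with $\xi_{i\mu}=1$ and $(i,\mu)\notin\alpha$ is at least $\gamma^3nI$. Using only these positions, solve
$$(hY^*)_{i0}=A_{i0},\qquad (hY^*)_{ij}=A_{ij}/2\qquad(i,j\ge1)$$
with minimal norm, and set row $0$ of $h$ equal to zero. This defines a linear map $h=\mathcal R_\alpha A$ such that
$$hY^*+Yh^*=A,\qquad \|h\|_F\le C_1n^{-1/2}\|A\|_F,\qquad C_1=\gamma^{-3/2}.$$
Since $C_1$ does not depend on $\sigma$, we may fix $\sigma=\min(\ell,1/(64C_1))$.

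*Step 2: one integration by parts.* Consider the Hoeffding decomposition $H=\sum_\alpha H_\alpha$ in the variables $u_e$, where $e=(i,\mu)$. Let $\mathcal H_k$ be the space of square-integrable functions whose components have $|\alpha|\le k$. Norms of random elements in this proof are $L^2$ norms, with the Frobenius norm on matrices. For $k\le k_*$ and $H\in\mathcal H_k\otimes\mathcal S$, put
$$h=\sum_\alpha\mathcal R_\alpha H_\alpha,\qquad \mathcal AH=\sigma^{-1}\sum_eh_e\psi(u_e),\qquad \mathcal MH=-hN^*-Nh^*.$$
Both $\mathcal A$ and $\mathcal M$ raise the degree by at most one. By orthogonality, $\|h\|\le C_1n^{-1/2}\|H\|$. By construction, $h_e$ does not depend on $u_e$. Differentiating $\Phi(Q)$ along $h$ and integrating by parts therefore gives
$$E\langle\nabla\Phi(Q),H\rangle=E[\Phi(Q)\,\mathcal AH]+E\langle\nabla\Phi(Q),\mathcal MH\rangle.\tag{4.4}$$
We claim that
$$\|\mathcal AH\|\le C_2\sqrt{(k+1)/n}\,\|H\|,\qquad \|\mathcal MH\|\le\tfrac18\|H\|.\tag{4.5}$$

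Each Hoeffding component of $\sigma\mathcal AH$ is a sum of at most $k+1$ terms $(\mathcal R_\alpha H_\alpha)_e\psi(u_e)$ with $e\notin\alpha$. The Cauchy–Schwarz inequality gives the first bound with $C_2=\pi C_1/\sigma$.

For the second bound, let $E_e$ integrate over $u_e$ and put $D_e=1-E_e$. Then $\sum_e\|D_eg\|^2\le k\|g\|^2$ on $\mathcal H_k$. Multiplication by $\xi_eu_e$ equals $c_e+c_e^*+d_e$, where $c_e=\xi_eu_eE_e$ and $d_e=D_e\xi_eu_eD_e$. Operators at different positions commute, and $\|c_e^*g\|\le\|D_eg\|$. For a vector $g=(g_\mu)$ with entries in $\mathcal H_k$, it follows that
$$\sum_j\Big\|\sum_\mu c_{j\mu}g_\mu\Big\|^2\le p\|g\|^2+\sum_j\sum_{\mu\ne\lambda}\langle c_{j\lambda}^*g_\mu,c_{j\mu}^*g_\lambda\rangle\le(p+k)\|g\|^2 .$$Transposing this estimate and taking adjoints bounds the operator matrix $(c_{j\mu}^*)$ by $\sqrt{n+k}$. The matrix $(d_{j\mu})$ preserves each Hoeffding space and has at most $k$ nonzero entries there, so its norm is at most $\sqrt k$. Hence $\|Ng\|\le4\sigma\sqrt n\|g\|$. Applying this to each row of $h$ gives $\|\mathcal MH\|\le8\sigma C_1\|H\|$, which proves (4.5).

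*Step 3: iteration.* For scalar $g$ and $j\ge1$, let $\mathcal B_jg=\mathcal A\mathcal M^{j-1}(gA)$. Put $H_{0,0}=1$ and $H_{0,k}=0$ for $k>0$. For $1\le m\le k\le k_*$ put
$$H_{m,k}=\frac1{m!}\sum_{j_1+\dots+j_m=k}\mathcal B_{j_m}\cdots\mathcal B_{j_1}1\ \in\mathcal H_k .$$
The bounds (4.5) are preserved under tensor products with identity operators. Thus $H_{m,k}$ is the image of $A^{\otimes m}$ under a linear map of norm at most
$$\frac{2^k8^{m-k}}{m!}\Big(\frac{C_2^2k}n\Big)^{m/2}\le2^{-k}\Big(\frac{C_0}{nm}\Big)^{m/2},\qquad C_0=(8eC_2)^2.\tag{4.6}$$
Here we used $k^m\le m^me^k$ and $m!\ge(m/e)^m$.

Let $H(t)=\sum_{m,k}t^mH_{m,k}$ and $\Phi_t=\Phi(\cdot+(1-t)A)$. By definition,
$$H'(t)=\sum_{m,k}t^m\sum_{j\le k_*-k}\mathcal B_jH_{m,k}.$$
Starting from $H_{m,k}A$, apply (4.4) to $\Phi_t$ a total of $k_*-k$ times. The resulting terms cancel $H'(t)$ and leave
$$\frac d{dt}E[\Phi_t(Q)H(t)]=-\sum_{m,k}t^mE\big\langle\nabla\Phi_t(Q),\mathcal M^{k_*-k}(H_{m,k}A)\big\rangle .$$
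Put $\zeta=C_0\|A\|_F^2/n$. Since $(\zeta/m)^{m/2}\le2^{-m}e^{2\zeta}$, the right side has absolute value at most $4\|A\|_F2^{-k_*}e^{2\zeta}$ for $0\le t\le1$. This is exponentially small when $\epsilon_0$ is small.

Integrate over $t$ and then over the good pairs $(Y,\xi)$. We obtain the lemma with
$$\langle a_m,A^{\otimes m}\rangle=\sum_kE[1_{\rm good}\Phi(Q)H_{m,k}],$$
and (4.6) gives the required bound on $a_m$. ∎

The next lemma discards diagrams of large excess. Its first estimate is a conditioned second moment calculation of the kind used for subcritical spikes in [23].

**Lemma 4.3.** *Fix $b$ and $R$. If a local functional $\Lambda$ vanishes on all cores of excess less than $R$, and $c$ is small enough, then $\Lambda f=O(n^{-R/4})$ uniformly over test functions.*

*Proof.* After rescaling $F$, apply Lemma 4.2 to $\Phi=F((\cdot+bI)/n)$. Put $m_0=\lceil\log^2n\rceil$. We first show that, up to a negligible error,
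$$\Lambda f=\sum_{m\le m_0}\langle a_m,\Lambda A^{\otimes m}\rangle.\tag{4.7}$$
The constants $C$ below do not depend on $c$, once $n$ is large.

In any one term of $\Lambda$, fix the values of the marked rows. Call these rows and row $0$ frozen. Let $\bar z_l=(b+\|z_l\|^2)^{1/2}$, so that $|A_{ij}|\le\bar z_i\bar z_j$. By Bernstein's inequality, the event $\Omega=\{\sum_l\bar z_l^4\le Cp\}$ fails with probability at most $\exp(-n^{1/3})$. On $\Omega$ we have $\|A\|_F\le Cp\le\epsilon_0n$.

Take an independent copy, denoted by primes, with the same frozen rows. On $\Omega\cap\Omega'$,
$$|\langle A,A'\rangle|\le Cp+\sum_{a,a'\le b}\Big(\sum_lz_{la}z'_{la'}\Big)^2 .$$
The frozen rows contribute $O(n^{1/4})$ to each inner sum. The other terms $\zeta_l$ are independent and standardized, and $\sum\zeta_l^2\le Cp$ on $\Omega\cap\Omega'$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$, used as in [9], gives
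$$E\big[e^{t\sum\zeta_l};\Omega\cap\Omega'\big]\le e^{Ct^2p}\qquad(t\in\mathbb R).$$
Consequently,
$$\|E[A^{\otimes m};\Omega]\|^2=E[\langle A,A'\rangle^m;\Omega\cap\Omega']\le(Cpm)^m .$$
For small $c$, the terms with $m>m_0$ therefore contribute at most $2^{-m_0}$ to the expectation on $\Omega$. Off $\Omega$, both $f$ and the polynomial truncated at degree $m_0$ are bounded by $n^{Cm_0}$. Since $\Lambda$ has polynomially many terms, (4.7) follows.

Next, $\Lambda$ vanishes on every diagram of excess less than $R$. To see this, integrate out a vertex of degree at most two, which cannot carry a mark. The result is zero if the vertex has degree one or carries a loop. Otherwise, if its neighbors are $i$ and $j$, possibly $0$, the result is $A_{ij}+b\delta_{ij}$. This removes a vertex without increasing the excess. Induction reduces the claim to cores and the empty diagram.

Each entry of $A^{\otimes m}$ is zero or the monomial of a diagram with $m$ edges. If the diagram has excess $r$ and contributes, then its degrees are at least two and $\sum_v(\deg v-2)\le2r$. Bounding all but two factors $\bar z_v$ at each vertex by $Cn^{1/8}$ gives $|\Lambda[\Gamma]|\le C^mn^{r/4}$. The number of entries with $v=m-r\ge1$ vertices is at most
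$$\binom pv(v+1)^{2m}\le C^mp^{m-r}m^{m+r}.$$
Hence, for $m\le m_0$,
$$\|\Lambda A^{\otimes m}\|^2\le(Cpm)^m\sum_{r\ge R}\Big(\frac{m\sqrt n}p\Big)^r\le2(Cpm)^m\Big(\frac{m\sqrt n}p\Big)^R .$$
Thus (4.7) is at most $2\sum_m(CC_0p/n)^{m/2}(m\sqrt n/p)^{R/2}$, which is $O(n^{-R/4})$ for small $c$. ∎

The third lemma is a special case of the graph matrix bounds of Ahn, Medarametla and Potechin [1]. We include their argument in the form needed here.

**Lemma 4.4.** *Let $\mathcal G$ be a fixed simple bipartite graph with $d$ vertices, divided into row vertices and column vertices. Let $o\ne o'$ be two vertices, and assume that no other vertex is isolated. Attach to each edge $e$ a function $\phi_e$ such that $\phi_e(x_{11})$ is centered and has bounded moments of every order. Put*
$$H_{jk}=\sum_{\iota:\ \iota(o)=j,\ \iota(o')=k}\ \prod_e\phi_e(x_{\iota(e)}),$$
*where $\iota$ labels the vertices injectively by row and column indices. Then $H\prec n^{d/2}$. If $o$ and $o'$ are connected, then $H\prec n^{(d-1)/2}$.*

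*Proof.* Assign to each index, independently, a uniformly random vertex of its own type. Then $H$ is a constant times the average of the matrices $H'$ obtained by keeping only labellings that respect the assignment. It suffices to bound $H'$.

Expand $E\operatorname{tr}(H'H'^*)^q$ as a sum over $2q$ labellings, with consecutive ones agreeing alternately at $o$ and $o'$. A term vanishes unless every image of an edge occurs at least twice, necessarily as an image of the same edge. Each vertex then has at most $q$ distinct labels, so the sum is $O(n^{qd})$.

Suppose that a path of length $l$ joins $o$ to $o'$. Its images form a closed walk with at most $ql$ distinct edges. Its $l+1$ vertices therefore have at most $ql+1$ labels in total, and the sum is $O(n^{q(d-1)+1})$. Taking $q$ large proves both claims. ∎

*Proof of Proposition 4.1.* Put $R=2r+4$, so that $b=3R$. For each core of excess less than $R$ we construct a local functional that can be bounded directly.

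Choose a smooth probability density $\varphi$ supported in the interval of Assumption 2. Define bounded functions $\phi_j$ by
$$\phi_j\,d\nu=\frac{(-1)^j}{j!}\varphi^{(j)}dx,\qquad j=0,1,2.$$
Then $\int x^j\phi_j\,d\nu=1$, the lower moments of $\phi_j\,d\nu$ vanish, and
$$\int g\,\phi_j\,d\nu=\frac1j\int g'\phi_{j-1}\,d\nu,\qquad j=1,2.\tag{4.8}$$
Number the edges of a core $\Gamma$ by $1,\dots,m$, where $m\le b$. Give its vertex $v$ the mark
$$\prod_{a\ni v}\phi_{j(a)}(z_a)\,\mathsf P(dz),$$
where $j(a)=2$ if the edge $a$ is a loop and $j(a)=1$ otherwise. Let $U_\Gamma$ be the local functional with these marks.

*Step 1: the size of $U_\Gamma$.* We claim that
$$U_\Gamma f=O\big(n^{-1-\operatorname{ord}\Gamma/2+\varepsilon}\big).\tag{4.9}$$
Since $f$ is symmetric in the columns, we may average over all assignments of distinct columns to the edges of $\Gamma$. Thus $U_\Gamma f$ is $O(n^{-m})$ times $E[f\sum_\iota\prod\phi]$, where $\iota$ labels the vertex–edge incidence graph of $\Gamma$. That graph has $d=2m-\operatorname{exc}\Gamma$ vertices.

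Choose an incidence $(v,a)$, on a cycle if there is one, and apply (4.8) to the corresponding entry of $X$. The expectation becomes $E\sum H_{i\mu}\partial_{i\mu}f$. If $a$ is a loop, the new factor $\phi_1$ is centered. Otherwise write the new factor as $\phi_0=1+(\phi_0-1)$.

In either case $H$ is a sum of matrices covered by Lemma 4.4, with $o=v$ and $o'=a$. If $\Gamma$ has a cycle, these two vertices are connected in each of the resulting graphs. Now (4.1) gives (4.9).

*Step 2: the values of $U_\Gamma$.* Let $\Gamma'$ be another core. In $U_\Gamma[\Gamma']$, the marks place the vertices of $\Gamma$ at distinct vertices of $\Gamma'$. Expanding $A_{ij}=\sum_a(z_{ia}z_{ja}-\delta_{ij})$ colors the edges of $\Gamma'$ by $a\le b$. In a nonzero term, an endpoint of the edge $a$ of $\Gamma$ has degree at least $j(a)$ in color $a$. Every other vertex has degree zero or at least two in that color.

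The sum of the vertex degrees of $\Gamma'$ is therefore at least that of $\Gamma$. If the sums are equal, each edge of $\Gamma$ is either reproduced or cut into two legs, and the term equals one. So the matrix $(U_\Gamma[\Gamma'])$ is triangular when cores are listed by degree sum and then by number of legs. Its entries are bounded, and its diagonal entries are positive integers.

We also claim that
$$U_\Gamma[\Gamma']\ne0\quad\Longrightarrow\quad\operatorname{ord}\Gamma'\ge\operatorname{ord}\Gamma.\tag{4.10}$$
In a nonzero term, let color $a$ have $m_a$ edges and $u_a$ vertices other than the endpoints of $a$. The degree conditions give $m_a-u_a\ge1$ if $a$ is an edge of $\Gamma$, and $m_a-u_a\ge0$ otherwise. Every unmarked vertex of $\Gamma'$ is counted in some $u_a$. Hence
$$\operatorname{exc}\Gamma'\ge\sum_a(m_a-u_a)-\#\{\text{vertices of }\Gamma\}\ge\operatorname{exc}\Gamma .$$
This proves (4.10) unless $\Gamma$ has a cycle and $\Gamma'$ has none.

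In that case, some edge $a$ of the cycle is a loop, or has endpoints that are not connected in color $a$. The edges of color $a$ form a forest with legs, so
$$m_a-u_a=\#\{\text{endpoints of }a\}-\#\text{components}+\#\text{legs}.$$
If $a$ is a loop, each component has at least two legs. If $a$ has two disconnected endpoints, each component has at least one leg. In both cases $m_a-u_a\ge2$. The excess then increases strictly, and (4.10) follows.

*Step 3: elimination.* Let $\mathcal K$ be the finite set of cores of order at least $r$ and excess less than $R$. By triangularity, there are bounded coefficients $c_\Gamma$ such that $\Lambda-\sum_{\Gamma\in\mathcal K}c_\Gamma U_\Gamma$ vanishes on $\mathcal K$. By the hypothesis and (4.10), it also vanishes on the cores of order less than $r$. Lemma 4.3 bounds its value on $f$ by $O(n^{-R/4})=O(n^{-1-r/2})$, and (4.9) bounds the subtracted terms. ∎

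### 4.3. Proof of Theorem 2.1

*Step 1: smooth laws.* For a law with infinite support, the vector of its first four moments lies in the interior of the convex hull of the curve $(x,x^2,x^3,x^4)$. The moment vectors of smooth compactly supported densities form a dense convex subset of this hull, so they include its interior.

Choose such laws $\nu_0$ and $\nu_1$ with the first four moments of $N(0,1)$ and $\nu$, respectively. By Theorem 2.3, each replacement costs $O(n^{-1+\varepsilon})$. Put $\nu_s=(1-s)\nu_0+s\nu_1$. Under $\nu_s$, the function $x^2-1-s\kappa_3x$ is orthogonal to $1$ and $x$, and has variance
$$\rho_s=2+s\kappa_4-s^2\kappa_3^2>0.$$
With a dot denoting differentiation in $s$, define
$$\eta_s(x)=\frac{\kappa_3}2x+\frac{\dot\rho_s}{4\rho_s}(x^2-1-s\kappa_3x).$$
It satisfies
$$E_s\eta_s=0,\qquad E_s[x\eta_s]=\kappa_3/2,\qquad E_s[x^2\eta_s]=\kappa_4/4.\tag{4.11}$$

*Step 2: a flow.* Define
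$$L_s=\begin{pmatrix}0&0\\ \beta(\bar x)&\ \operatorname{diag}\big(\frac1n\sum_\lambda\eta_s(x_{i\lambda})\big)+\frac{s\kappa_3^2}6K(S)\end{pmatrix}.$$
This is a polynomial function of $M=M(X)$. The equation $\dot{\hat X}=L_s\hat X$ induces $\dot M=L_sM+ML_s^*$.

Since $\|S\circ S'\|\le\|S\|\|S'\|$, this vector field is bounded and Lipschitz on bounded sets in operator norm, uniformly in $n$. Multiply it by a smooth compactly supported function of $(\operatorname{tr}M^{2n})^{1/2n}$ that equals one whenever $\|M\|\le2C_*$. The field becomes globally bounded and Lipschitz. Let $\Psi_s$ be its flow from time $s$ to time $1$.

If $F$ defines a test function, so does $F\circ\Psi_s$. Put $f_s=F(\Psi_s(M(X)))$, and let $V$ be $L_s\hat X$ with row $0$ removed. Up to a negligible error caused by the cutoff,
$$\frac d{ds}E_sf_s=n\sum_i\dot{\mathsf P}_if_s-E_s\sum_{i,\mu}V_{i\mu}\partial_{i\mu}f_s,\tag{4.12}$$
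where $\dot{\mathsf P}$ denotes the mark $(\nu_1-\nu_0)\otimes\nu_s^{\otimes(b-1)}$.

*Step 3: removal of repeated columns.* A starred sum will run over column indices that are distinct from each other and from $\mu$. Define
$$V^\circ_{i\mu}=\frac{x_{i\mu}}{n-1}\sum_\lambda^*\eta_s(x_{i\lambda})+\frac1{(n-1)(n-2)}\sum^*_{\lambda,\lambda'}x_{i\lambda}x_{i\lambda'}\Big(-\frac{\kappa_3}3+\frac{s\kappa_3^2}6\sum_{j\ne i}x_{j\lambda}x_{j\lambda'}x_{j\mu}\Big).$$
We claim that
$$V-V^\circ\prec n^{-1/2}.\tag{4.13}$$
By Lemma 4.4, each of the three parts of $V^\circ$ is $O_\prec(1)$. We may therefore replace the normalizing factors by $n^{-1}$ and $n^{-2}$.

In the first part, the omitted term is $n^{-1}x_{i\mu}\eta_s(x_{i\mu})$. Its centered part is a matrix of size $O_\prec(n^{-1/2})$. Its mean $\kappa_3/(2n)$ combines with $\beta(\bar x)_i$ to give $-\frac{\kappa_3}3(\bar x_i^2-1/n)$. This differs from the second part by $O_\prec(n^{-3/2})$ in each entry, and hence by $O_\prec(n^{-1/2})$ in norm.

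For the third part, we have for $i\ne j$
$$K(S)_{ij}=\frac1{n^2}\sum_{\lambda\ne\lambda'}x_{i\lambda}x_{i\lambda'}x_{j\lambda}x_{j\lambda'}+\frac1{n^2}\sum_\lambda(x_{i\lambda}^2-1)(x_{j\lambda}^2-1)-\frac{(S_{ii}-1)(S_{jj}-1)}n.\tag{4.14}$$
By Lemma 4.4 and $S_{ii}-1\prec n^{-1/2}$, the first matrix is $O_\prec(n^{-1/2})$ and the other two are $O_\prec(n^{-1})$. In the product of the first with $X$, the terms omitted from $V^\circ$ are
$$\frac2{n^2}\sum_{j\ne i}\sum_{\lambda\ne\mu}x_{i\mu}x_{j\mu}^2x_{i\lambda}x_{j\lambda}.$$
Write $x_{j\mu}^2=1+(x_{j\mu}^2-1)$ and apply Lemma 4.4 with $d=4$. This matrix is $O_\prec(n^{-1/2})$, which proves (4.13).

*Step 4: cancellation.* Combine (4.1), (4.12), (4.13) and symmetry in the columns. We obtain
$$\frac d{ds}E_sf_s=n\Lambda f_s+O(n^{-1+\varepsilon}),\qquad \Lambda=\sum_i\tau_i-\frac{s\kappa_3^2}6\sum_{i\ne j}\omega'_i\omega_j .$$
Here, writing $z=(z_1,\dots,z_b)$ for a single row and $\mathsf P=\nu_s^{\otimes b}$,
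$$\tau[g]=\dot{\mathsf P}[g]-\mathsf P\Big[\Big(z_1\eta_s(z_2)-\frac{\kappa_3}3z_2z_3\Big)\partial_1g\Big],$$
$$\omega'[g]=\mathsf P[z_2z_3\,\partial_1g],\qquad \omega[g]=\mathsf P[z_1z_2z_3\,g].$$
These are signed measures because $\nu_s$ has a smooth compactly supported density. They annihilate polynomials of degree at most two, so they are marks.

By (4.2), there are exactly five cores of order less than two. With $P_1=\sum_az_a$ and $P_2=\|z\|^2-b$, their monomials are
$$P_1^3,\qquad P_1P_2,\qquad P_2^2,\qquad P_2(z)P_2(z')\langle z,z'\rangle,\qquad\langle z,z'\rangle^3 .$$
For the first three, (4.11) gives
$$\tau[P_1^3]=\kappa_3-3\Big(\kappa_3-\frac{2\kappa_3}3\Big)=0,\qquad \tau[P_1P_2]=\kappa_3-2\cdot\frac{\kappa_3}2=0,\qquad \tau[P_2^2]=\kappa_4-4\cdot\frac{\kappa_4}4=0 .$$
Integrating the fourth in $z'$ gives $s\kappa_3P_1P_2$ under $\mathsf P$, and zero under $\omega$. So $\Lambda$ vanishes on it.

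Integrating the fifth in $z'$ gives $s\kappa_3\sum z_a^3$ under $\mathsf P$, and $6z_1z_2z_3$ under $\omega$. Since $\tau[\sum z_a^3]=\kappa_3$ and $\omega'[z_1z_2z_3]=1$, the value of $\Lambda$ on it is
$$2s\kappa_3^2-\frac{s\kappa_3^2}6\cdot2\cdot6=0 .$$

Proposition 4.1 now applies with $r=2$, and $E_1f_1-E_0f_0=O(n^{-1+\varepsilon})$. The map $\Psi_0$ is Lipschitz and moves points by a bounded amount. Together with Step 1, this gives
$$\mathcal W\big(M(X),\Psi_0(M(G))\big)=O(n^{-1+\varepsilon}).\tag{4.15}$$

*Step 5: Gaussian estimates.* Write $K=K(W)$ and $\beta=\beta(\bar g)$, and let $W^{\rm o}$ be the off-diagonal part of $W$. The entries of $w$, $\bar g$ and $W^{\rm o}$ are $O_\prec(n^{-1/2})$, and those of $K$ and $\beta$ are $O_\prec(n^{-1})$. Also $K\prec n^{-1/2}$ by (4.14). We need
$$(K\bar g)_i\prec n^{-1},\qquad (KW)_{ii}\prec n^{-1},\qquad W^{\rm o}\circ(KW)\prec n^{-1}.\tag{4.16}$$

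Multiply the rows of $G$ by independent signs $\epsilon_j$. This preserves its law and leaves $K$ unchanged. The first two quantities become Rademacher sums of at most $p$ terms of size $O_\prec(n^{-3/2})$, and Khintchine's inequality applies.

Under the same operation, $W^{\rm o}\circ(KW^{\rm o})$ becomes
$$\operatorname{diag}(\epsilon)\sum_j\epsilon_j\operatorname{diag}(K_{\cdot j})\,W^{\rm o}\operatorname{diag}(W^{\rm o}_{j\cdot}).$$
Each summand is $O_\prec(n^{-3/2})$, so the matrix Khintchine inequality bounds the sum by $O_\prec(n^{-1})$.

It remains to bound $W^{\rm o}\circ K$. Newton's identity for the numbers $g_{i\lambda}g_{j\lambda}$ gives, for $i\ne j$,
$$W_{ij}K_{ij}=\frac1{n^3}\sum_{\lambda_1,\lambda_2,\lambda_3\ \rm distinct}\ \prod_{l=1}^3g_{i\lambda_l}g_{j\lambda_l}+\frac{2W_{ij}}n+O_\prec(n^{-2}).$$
Each of the three matrices is $O_\prec(n^{-1})$, the first by Lemma 4.4 with $d=5$. This proves (4.16).

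*Step 6: solution of the flow.* Put $\theta_s=\sqrt{\rho_s/2}-1$ and $\Delta_s=\frac12\operatorname{diag}(\theta_sw_i+s\kappa_3\bar g_i)$. Define
$$\mathcal E_s=\begin{pmatrix}0&0\\ s\beta&\ \Delta_s+\frac{s^2\kappa_3^2}{12}K\end{pmatrix},\qquad M_s=(I+\mathcal E_s)M(G)(I+\mathcal E_s)^*.$$
Then $M_0=M(G)$ and $M_1=M(\tilde X)$. Both $\mathcal E_s$ and $\dot{\mathcal E}_s$ are $O_\prec(n^{-1/2})$. We show that
$$L_s(M_s)=\dot{\mathcal E}_s+O_\prec(n^{-1}).\tag{4.17}$$

By (4.16), the mean in $M_s$ has entries $\bar g_i+O_\prec(n^{-1})$. This proves (4.17) for the first column.

With $D=I+\Delta_s$, the covariance block of $M_s$ is
$$W_s=DWD+J+O_\prec(n^{-1}),\qquad J=\frac{s^2\kappa_3^2}{12}(KW+WK)+s(\beta\bar g^*+\bar g\beta^*).$$
We have $J\prec n^{-1/2}$. By (4.16) and the identity $W^{\rm o}\circ(\beta\bar g^*)=\operatorname{diag}(\beta)W^{\rm o}\operatorname{diag}(\bar g)$, we also have $J_{ii}\prec n^{-1}$ and $W^{\rm o}\circ J\prec n^{-1}$. In particular,
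$$(W_s)_{ii}-1-s\kappa_3\bar g_i=(1+\theta_s)w_i+O_\prec(n^{-1}).$$
Since $\dot\theta_s=(1+\theta_s)\dot\rho_s/(2\rho_s)$, this proves (4.17) on the diagonal.

Finally, $K(\cdot)$ is a quadratic map that is bounded in operator norm, and $K(DWD)=D^2KD^2$. Hence
$$K(W_s)=D^2KD^2+2W^{\rm o}\circ J+O_\prec(n^{-1})=K+O_\prec(n^{-1}),$$
which completes the proof of (4.17).

Thus $M_s$ satisfies the equation of the flow up to $O_\prec(n^{-1})$, the cutoff being equal to one outside an event of negligible probability. Gronwall's inequality gives $\Psi_0(M(G))-M(\tilde X)\prec n^{-1}$. With (4.15), this proves the second assertion of the theorem. The first follows from $M_1-M_0\prec n^{-1/2}$. ∎

### 4.4. Proofs of Theorem 2.5 and Corollary 3.1

*Proof of Theorem 2.5.* (a) The cumulants of $x_{11}^2$ and $x_{11}'^2$ first differ at order $r+1$. Expanding the logarithms of the characteristic functions gives
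$$\big|Ee^{\mathrm i\sqrt n(S_{11}-1)}-Ee^{\mathrm i\sqrt n(S'_{11}-1)}\big|\asymp n^{(1-r)/2}.$$
Under any coupling the left side is at most $\sqrt n\,E|S_{11}-S'_{11}|$. This proves the first claim. The same argument with $r=1$ proves the second when $\kappa_4\ne0$.

If $\kappa_3\ne0$, the variable $x_{11}x_{j1}$ has third cumulant $\kappa_3^2$ for $j>1$. The same expansion gives $E|S_{1j}-W_{1j}|\ge1/(Cn)$. Now use $\|S-W\|\ge p^{-1/2}\sum_j|S_{1j}-W_{1j}|$.

(b) Let $h=\lfloor p/2\rfloor$, and condition on the first $h$ rows of $G$. With probability tending to one, their least singular value is at least $\sqrt n/4$. The block of $W$ between these rows and the next $h$ rows is then a Gaussian vector of dimension $h^2$ with covariance at least $I/(16n)$.

By a volume bound, this block lies within operator distance $t$ of a given matrix with conditional probability at most $(16et^2n/h)^{h^2/2}$. The matrix $S$ takes at most $|\operatorname{supp}\nu|^{pn}$ values. Take $t=e^{-C/c}$ with $C$ large. A union bound shows that, with probability tending to one, $W$ is farther than $t$ from all of these values.

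(c) Fix any coupling, and suppose that $\|S-W\|\le1$. The first column $x$ of $X$ then satisfies $xx^*/n\le W+I$. Its projection onto $\ker W$ has norm at most $\sqrt n$, so $\|x-Gu\|\le\sqrt n$ for some $u\in\mathbb R^n$.

For large $c$, the Gaussian singular value bounds give $\|u\|=1+O(c^{-1/2})$ outside an event of vanishing probability. For fixed $t$, symmetrization, contraction and Gaussian concentration give
$$\sup_{\|u\|\le2}\Big|\frac1p\sum_je^{\mathrm it(Gu)_j}-e^{-t^2\|u\|^2/2}\Big|\le C_tc^{-1/2}$$
with probability tending to one. The law of large numbers for the coordinates of $x$ then forces
$$|Ee^{\mathrm itx_{11}}-e^{-t^2/2}|\le C'_tc^{-1/2}.$$
Choose $t$ so that the left side is positive. The inequality fails for large $c$, and hence $P(\|S-W\|\le1)\to0$. ∎

*Proof of Corollary 3.1.* We use a relative perturbation argument, as in [13]. The least eigenvalue of $\tilde S=\tilde X\tilde X^*/n$ tends to $(1-\sqrt c)^2>0$ in probability. By Theorem 2.1, with probability tending to one,
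$$e^{-\delta_n}\tilde S\le S\le e^{\delta_n}\tilde S$$
for some $\delta_n\le1$ with $\delta_n=O_P(n^{-1+\varepsilon})$. The same inequalities hold between $\tilde B$ and $B$ for every $T$. The min–max principle gives the bound for the eigenvalues.

The singular values of $Z=\tilde B^{-1/2}B^{1/2}$ lie in $[e^{-\delta_n/2},e^{\delta_n/2}]$, so $\|Z-(Z^*)^{-1}\|\le1.1\delta_n$. Moreover,
$$\tilde f_j^*\big(Z-(Z^*)^{-1}\big)f_i=\Big(\sqrt{l_i/\tilde l_j}-\sqrt{\tilde l_j/l_i}\Big)\langle\tilde f_j,f_i\rangle .$$
For $i\in\mathcal J$ and $j\notin\mathcal J$, the factor in parentheses on the right has absolute value at least $g_{\mathcal J}-\delta_n$. If $g_{\mathcal J}\ge2\delta_n$, it follows that
$$\sum_{j\notin\mathcal J}\langle\tilde f_j,f_i\rangle^2\le(2.2\,\delta_n/g_{\mathcal J})^2 .$$
Otherwise this inequality is trivial. Twice its sum over $i\in\mathcal J$ bounds $\|\Pi_{\mathcal J}-\tilde\Pi_{\mathcal J}\|_F^2$. ∎

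## 5. Conclusion

Under Assumptions 1–3 and for small $c$, the sample mean and sample covariance matrix depend on the entry law only through its skewness and kurtosis, up to an error $n^{-1+\varepsilon}$ in operator norm. Formula (2.1) makes this dependence explicit. At that accuracy, questions about a generalized spiked model reduce to questions about a Gaussian sample, for all population covariances at once.

We have not determined the critical aspect ratio, and the constant $c_0$ given by the proof is small. It also remains open whether the lower bound $e^{-C/c}$ has the correct form for discrete laws, and how many finite moments are needed.
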